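# The Price of Conditioning on Covariate Selection in Large Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pelger and Zou select covariates for a panel of $N$ units and $T$ periods by testing conditionally on the LASSO selections of all units. This paper bounds the cost of such a guarantee when the cross-sectional covariance of the Gaussian noise is unknown. We condition on active sets and signs, test a covariate orthogonal to the others, and evaluate power under independent noise. For a fixed level and selection threshold, at most $T/2$ covariates and large $N/T$, every exact test needs a $t$-statistic of order $N/T+\sqrt{\log N}$ to detect a covariate that loads on one unknown unit. A rotation test attains this order. Conservative tests need at least order $\sqrt{N/T}$. For fixed $T$, the optimal orders are $N$ for exact tests and $\sqrt N$ for conservative tests. For proportional panels and polynomially small levels, we find the sharp constant for exact tests at almost every aspect ratio.

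## 1 Introduction

We ask how far conditional inference on covariates can be extended in a large panel. Pelger and Zou (2023) propose Panel-PoSI, which fits a LASSO to each unit and combines the post-selection $p$-values. It controls the family-wise error rate (FWER) conditionally on the selections of the whole panel. One of its aims is to find weak covariates, which matter for few units.

Their FWER theorem needs each $p$-value to be valid given the selections of all units. Their LASSO theorem gives validity given the unit's own selection. The two requirements agree when units are independent. In asset pricing the residuals are correlated across units, with a covariance that is unknown. Pelger and Zou examine this case by simulation and report good performance. It is natural to hope that a better multiplicity count or better $p$-values would extend the guarantee to it.

This paper shows that any such extension loses a polynomial factor in signal strength when $N$ is much larger than $T$. An exact test must remove the unknown covariance by conditioning on the Gram matrix of the panel. Given that matrix, each unit's selection is a quantized measurement of one common direction in at most $T$ dimensions. With many units, these measurements nearly determine the test statistics, and little randomness remains for inference.

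Table 1 summarizes the orders. Our bounds are non-asymptotic where stated and also allow the selection threshold to grow.

**Table 1: Order of the $t$-statistic needed to detect a loading on one unknown unit**

| Conditional guarantee | General $T$ | Fixed $T$ |
|---|---|---|
| Known identity covariance (Panel-PoSI) | $\sqrt{\log N}$ | $\sqrt{\log N}$ |
| Unknown covariance, exact size | $N/T+\sqrt{\log N}$ | $N$ |
| Unknown covariance, size at most $\alpha$ | between $\sqrt{N/T}$ and $\sqrt N$ | $\sqrt N$ |

*The covariate is orthogonal to the others, there are at most $T/2$ covariates, and $N/T$ is large. The level $\alpha\le1/4$ and the selection threshold $\tau\ge1$ are fixed. Power is evaluated under independent noise.*

The loss is not confined to covariates that affect one unit. In the setting of Table 1, if $N/T^3\to\infty$, exact tests have trivial power against a factor with a fixed loading on half of all units. When $N$ and $T$ are proportional the loss is at most a constant factor, which we identify with the Bayes error of a perceptron model.

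Section 2 gives the model. Section 3 reduces power bounds to a reconstruction problem. Sections 4 and 5 treat exact and conservative tests, and Section 6 concludes. All proofs are in the Appendix.

### 1.1 Related Literature

Conditional inference after the LASSO goes back to Lee et al. (2016). Fithian, Sun and Taylor (2014) develop its optimality theory and the notion of leftover information, and we use their completeness argument. Kivaranovic and Leeb (2021) show that conditional intervals can have infinite expected length. Goeman and Solari (2024) show that unconditional procedures weakly dominate conditional ones.

The closest lower bounds we know are those of Ota (2027). For a single response with proportionally many covariates, Ota obtains a square-root inflation of interval length and a separation between exact and conservative coverage. That loss arises with known variance, from the sign constraints of many correlated covariates. Ours arises with a single covariate, from the size of the cross-section, and disappears if the covariance is known to be the identity.

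Our exact test combines the rotation tests of Langsrud (2005) with the maximum statistic of Westfall and Young (1993). Chen and Gao (2026) also restrict rotations to a selection event, for clustering with more observations than features. The contribution here is the power analysis and the matching lower bound when units outnumber periods.

The geometric tools come from other fields. The gap between linear and consistent reconstruction from quantized data is studied by Goyal, Vetterli and Thao (1998). Relating cell volumes to cell counts is standard in learning theory (Haussler, Kearns and Schapire, 1994). Our sharp constant relies on a theorem of Barbier et al. (2019).

## 2 Sparse Linear Panels with Unknown Dependence

**ASSUMPTION 1. Gaussian panel.** *We observe $Y=X\beta+\epsilon\in\mathbb R^{T\times N}$, where $X\in\mathbb R^{T\times J}$ is fixed with rank $J<T$. The rows of $\epsilon$ are independent $\mathcal N(0,\Sigma)$ vectors. Both $\beta$ and $\Sigma\succ0$ are unknown and unrestricted.*

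For a fixed penalty $\lambda>0$ and fixed weights $\omega_i\in(0,\infty]$, unit $n$ is fitted by
$$\hat\beta^{(n)}=\arg\min_b\ \frac1{2T}\|Y^{(n)}-Xb\|^2+\lambda\sum_i|b_i|/\omega_i .$$
Let $\mathcal M$ record all active sets and signs, as in Pelger and Zou. Fix a covariate $j$ with $\omega_j<\infty$ and put $s_n=\operatorname{sign}\hat\beta_j^{(n)}\in\{-1,0,1\}$. We test
$$H_j:\ \beta_j^{(n)}=0\ \text{ for all } n .$$

**DEFINITION 1. Valid and exact tests.** *A test $\varphi(Y)\in[0,1]$ is valid at level $\alpha\in(0,1)$ if $\mathbb E[\varphi\mid\mathcal M]\le\alpha$ for every $(\beta,\Sigma)$ in $H_j$. It is exact if, in addition, $\mathbb E[\varphi\mid\mathcal M]$ is the same function of $\mathcal M$ for all these parameters.*

Any procedure with conditional FWER at most $\alpha$ gives a valid test. This includes procedures for the data-driven hypothesis of Pelger and Zou, because $H_j$ implies that hypothesis. Comparing a conditionally uniform $p$-value with a threshold determined by $\mathcal M$ gives an exact test. Conditionally unbiased tests are also exact, by continuity of the power function.

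Put $D=T-J$ and $d=D+1$. Choose orthonormal bases for the span of the other covariates $X_{-j}$ and for its orthogonal complement. Let $V$ and $W=(w_1,\dots,w_N)\in\mathbb R^{d\times N}$ be the coordinates of $Y$ in these two bases. Let $X_j^\perp$ be the residual of $X_j$ on $X_{-j}$, and let $x\in\mathbb R^d$ be its unit direction. Then $V$ and $W$ are independent, and
$$\mathbb Ew_n=\mu_nx,\qquad \mu_n=\|X_j^\perp\|\,\beta_j^{(n)} .$$
Write $Z_n=\langle x,w_n\rangle$. We denote by $\mathbb P_\mu$ the law with $\Sigma=I$ and any fixed loadings on the other covariates. Under this law $Z_n\sim\mathcal N(\mu_n,1)$, so $\mu_n$ is on the scale of a $t$-statistic.

**ASSUMPTION 2. Orthogonal covariate.** *$X_j$ is orthogonal to the other covariates and $\|X_j\|^2=T$.*

The LASSO then separates, and
$$s_n=\psi(Z_n),\qquad \psi(z)=\operatorname{sign}(z)\,\mathbf 1\{|z|>\tau\},\qquad \tau=\sqrt T\lambda/\omega_j .$$
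The rest of $\mathcal M$ is a function of $V$. With $\bar\Phi=1-\Phi$ and $z_\alpha=\bar\Phi^{-1}(\alpha)$, define
$$K=2N\bar\Phi(\tau),\qquad \Lambda=\tau K/D .$$
Thus $K$ is the expected number of units that select an irrelevant covariate. For fixed $\tau$ and $J\le T/2$, $\Lambda$ has order $N/T$.

If $\Sigma=I$ is known, Panel-PoSI at FWER level $\gamma$ compares $\bar\Phi(|Z_n|)/\bar\Phi(\tau)$ with a threshold of at least $\gamma/(NJ^2)$. It therefore detects a loading of order $\tau+\sqrt{\log(NJ/\gamma)}$. This is our benchmark.

## 3 Selection Cells

The Gram matrix $W^\top W$ determines $W$ up to a rotation. It therefore hides the position of $x$ relative to the columns of $W$. The selections reveal part of this position.

**DEFINITION 2. Selection cell.** *Under Assumption 2, the selection cell is*
$$\mathcal C=\{u\in S^{d-1}:\ \psi(\langle u,w_n\rangle)=s_n\text{ for all }n\}.$$
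*We write $\sigma$ for the uniform probability on the sphere, and $\sigma_{\mathcal C}$ for $\sigma$ conditioned on $\mathcal C$.*

The cell contains $x$ and shrinks as units are added. Let $B=\{n:\mu_n=0\}$. Call a vector $\hat x(V,W_B,s_B)\in\mathbb R^d$ a *reconstruction* if
$$\hat x(V,OW_B,s_B)=O\,\hat x(V,W_B,s_B)$$
for every orthogonal $O$. An example is the barycenter of the cell formed by the units in $B$.

**PROPOSITION 1. Reconstruction bounds power.** *Under Assumption 1, for every exact level-$\alpha$ test, every reconstruction and every $\ell>0$,*
$$\mathbb E_\mu\varphi\le\Phi\big(\ell\|\mu\|-z_\alpha\big)+\mathbb P_0(\|\hat x-x\|>\ell).$$

The best test without conditioning has power $\Phi(\|\mu\|-z_\alpha)$. Exactness multiplies the signal by the reconstruction error. The proof needs exactness only for $\Sigma$ in an open neighborhood of $I$, however small. Assuming weak dependence therefore does not remove the loss.

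## 4 Detection Limits for Exact Tests

### 4.1 The Optimal Order

**THEOREM 1. Lower bound.** *There is a universal constant $C$ with the following property. Suppose Assumptions 1 and 2 hold, $\tau\ge1$ and $K\ge CD\log(2\tau)$. If $\mu$ has at most $N/2$ nonzero entries, then every exact level-$\alpha$ test satisfies, for all $\delta\in(0,1)$,*
$$\mathbb E_\mu\varphi\le\Phi\Big(\frac{C\|\mu\|}{\Lambda\sqrt\delta}-z_\alpha\Big)+\delta. \tag{1}$$

The bound holds even for a test designed with knowledge of $\mu$. Fix $\tau$ and $\alpha$, and let $J\le T/2$. A fixed loading on one unit has $\|\mu\|\asymp\sqrt T$, so the limiting power is at most $\alpha$ if $N/T^{3/2}\to\infty$. A fixed loading on half of the units has $\|\mu\|\asymp\sqrt{NT}$, and the same conclusion holds if $N/T^3\to\infty$.

The lower bound does not depend on orthogonality. For a general design, write $X_j=X_j^\perp+X_{-j}\pi$ and put
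$$\bar\tau=\frac{T\lambda}{\|X_j^\perp\|}\Big(\frac1{\omega_j}+\sum_{i\ne j}\frac{|\pi_i|}{\omega_i}\Big).$$

**COROLLARY 1. General designs.** *Under Assumption 1 alone, suppose $N\ge CD$ and $\mu$ has at most $N/2$ nonzero entries. Then (1) holds with $\Lambda$ replaced by $N/D$. Here $C$ depends only on an upper bound for $\bar\tau$.*

The following test attains the order in Theorem 1.

**PROCEDURE 1. Cell rotation test.** *Reject $H_j$ if $p\le\alpha$, where*
$$p=\sigma_{\mathcal C}\Big\{u:\ \max_n|\langle u,w_n\rangle|\ge\max_n|Z_n|\Big\}.$$

**THEOREM 2. Attainment.** *Under Assumptions 1 and 2, Procedure 1 is exact. For each $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Suppose $\tau\ge1$, $K\ge C_\delta D\log(2\tau)$ and $\alpha\ge e^{-D/\delta}$. If $\mu$ has one nonzero entry and*
$$\|\mu\|\ge C_\delta\Big(\Lambda\sqrt{\log(2/\alpha)}+\sqrt{\log N}\Big),$$
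*then the power under $\mathbb P_\mu$ is at least $1-\delta$.*

For $\alpha\le1/4$ both terms are necessary. The first is forced by Theorem 1, since $z_\alpha\asymp\sqrt{\log(2/\alpha)}$. The second is the classical cost of not knowing the unit: the likelihood ratio averaged over its location has null variance $(e^{\|\mu\|^2}-1)/N$.

### 4.2 The Sharp Constant for Proportional Panels

Now fix $\tau>0$ and let $N,D\to\infty$ with $N/D\to\kappa\in(0,\infty)$. The application of Pelger and Zou has $N=243$ and, in the estimation sample, $D=216$.

For independent standard normals $G$ and $G'$, let $I(q)$ be the mutual information between $G$ and $\psi(\sqrt q\,G+\sqrt{1-q}\,G')$. Define
$$F_\kappa(q)=\tfrac12\{q+\log(1-q)\}+\kappa I(q),\qquad 0\le q<1 .$$
For almost every $\kappa$, this function has a unique maximizer (Barbier et al., 2019).

**THEOREM 3. Sharp detection boundary.** *Suppose Assumptions 1 and 2 hold in this regime, and that $F_\kappa$ has a unique maximizer $q$. Then $0<q<1$. Let $\alpha=N^{-a+o(1)}$ with $a>0$, and let $\mu$ have one nonzero entry, equal to $\sqrt{2b\log N}$. Put*
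$$b^*=\max\Big\{1+a,\ \frac a{1-q}\Big\}.$$

*(a) If $b<b^*$, the power of every sequence of exact tests, averaged over the location of the entry, tends to zero.*

*(b) If $b>b^*$, the power of Procedure 1 tends to one.*

Without conditioning the boundary is $1+a$, which Bonferroni attains. The second term in $b^*$ is the price of exact conditional inference. For example, divide an FWER budget equally among $J\asymp N$ covariates, so that $a=1$. Conditioning is then free to first order if and only if $q\le1/2$. Beyond that point the required signal grows by the factor $\{2(1-q)\}^{-1/2}$.

## 5 Detection Limits for Conservative Tests

A valid test need not condition on the Gram matrix. It must still guard against *linear* reconstructions, because these can be produced by a covariance matrix under the null. This gives a lower bound for all valid tests.

Giving up exactness can also bring a polynomial gain. Under the null, a very large selected statistic makes it likely that some selected statistic lies extremely close to $\pm\tau$. The next test rejects when none does.

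**PROCEDURE 2. Radial test.** *Let $k$ be the number of units that select $j$, and do not reject if $k=0$. Otherwise put*
$$R=\min_{n:\,s_n\ne0}\frac{|Z_n|}{\tau},\qquad \hat n=\arg\max_n|Z_n|,\qquad \hat S^2=\frac{\|w_{\hat n}\|^2-Z_{\hat n}^2}{\chi^2_{D,\alpha/2}},$$
*where $\chi^2_{D,\alpha/2}$ is the lower $\alpha/2$ quantile. Reject if*
$$(R^2-1)\Big(\frac{Z_{\hat n}^2}{R^2\hat S^2}-k\Big)>2\log(2/\alpha).$$

**THEOREM 4. All valid tests.** *Suppose Assumptions 1 and 2 hold.*

*(a) If $\mu$ has at most $N/2$ nonzero entries, every valid level-$\alpha$ test satisfies*
$$\mathbb E_\mu\varphi\le\alpha+\|\mu\|\sqrt{\frac{T+\tau^2}{2\tau^2K}} .$$

*(b) Procedure 2 is valid. Let $\alpha$ be fixed, $\tau\ge1$ and $K\to\infty$. If $\mu$ has one nonzero entry and $\|\mu\|/(\tau\sqrt K)\to\infty$, its power tends to one.*

For fixed $\tau$, part (a) shows that no procedure can keep both the conditional guarantee and the logarithmic sensitivity of Panel-PoSI once $N/(T\log N)\to\infty$. For fixed $T$ and $\tau\ge1$, the two parts match at order $\sqrt N$, whereas Theorems 1 and 2 give order $N$. For growing $T$, we do not determine the optimal order among conservative tests.

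## 6 Conclusion

With an unknown cross-sectional covariance, conditioning on all selections becomes costly once chance selections of a covariate greatly outnumber the time periods. The lower bounds cover every way of computing and combining $p$-values that meets the stated guarantee, so no refinement of the multiplicity count can avoid them. Retaining logarithmic sensitivity in such panels requires a known covariance structure, less conditioning, or an unconditional guarantee.

The two procedures establish attainability. They test $H_j$, which is more restrictive than the data-driven null of Pelger and Zou, and we make no claim about the cost of computing Procedure 1.

## Appendix A: Geometry of Selection Cells

In this appendix Assumptions 1 and 2 hold. The letters $C$ and $c$ denote positive universal constants. We use the Gaussian tail bounds
$$\tau\bar\Phi(\tau)\le\Phi'(\tau),\qquad \bar\Phi(\tau+h)\le e^{-\tau h}\bar\Phi(\tau),\qquad \Phi'(\tau)\le2\tau\bar\Phi(\tau)\ \text{ for }\tau\ge1 .$$

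### A.1 Randomizing the Direction

Under $H_j$, for any $\Sigma$, the law of $W$ is invariant under left rotations. Hence any quantity that is unchanged by a joint rotation of $W$ and $x$ keeps its law if we draw $x\sim\sigma$ independently of $W$. In that version, $x\sim\sigma_{\mathcal C}$ given $(W,s)$.

Let $U$ be a fresh draw from $\sigma_{\mathcal C}$. Then $(W,U)$ has the same law as $(W,x)$. If $\mathsf N$ is the number of sign patterns whose cell has positive measure, then under $\mathbb P_0$,
$$\langle U,w_n\rangle\sim\mathcal N(0,1),\qquad \mathbb E[1/\sigma(\mathcal C)]=\mathbb E\,\mathsf N. \tag{A.1}$$

### A.2 The Size of a Cell

**Lemma A.1.** *Let $\tau\ge1$ and $K\ge CD\log(2\tau)$. Then for every $r>0$,*
$$\mathbb P_0(\|U-x\|\le r)\le(320\Lambda r)^D,\qquad \mathbb E_0\|U-x\|^2\le C/\Lambda^2 .$$

**Proof:** *Step 1: counting cells.* Consider the hyperplanes $\langle u,w_n\rangle=\pm\tau$. The two hyperplanes of one unit are disjoint. Any $d$ hyperplanes from distinct units meet in one point, whose norm has no atom at 1. So almost surely no point of the sphere lies on more than $D$ of them.

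Choose a linear function that is nonconstant on every positive-dimensional intersection of the sphere with some of the hyperplanes. Minimize it over a cell defined with weak inequalities. If the minimizer lies on exactly $k$ hyperplanes, it is a local minimizer on their intersection with the sphere. Each such intersection has at most two local minimizers, and each of these belongs to at most $2^k$ closed cells.

By the inverse Wishart identity, the intersection of $k$ hyperplanes from distinct units has squared distance to the origin distributed as $k\tau^2/\chi^2_{D-k+2}$. Therefore
$$\mathbb E\,\mathsf N\le2\sum_{k=0}^D\binom Nk4^k\,\mathbb P(\chi^2_{D-k+2}\ge k\tau^2). \tag{A.2}$$

For $m\ge2$, the $\chi^2_m$ density $f_m$ is at most $1/2$ and satisfies
$$f_m(t)=h^{m/2-1}f_m(t/h)\,e^{-(1-1/h)t/2}.$$
Taking $h=2\tau^2$ and integrating bounds the probability in (A.2) by $2(\sqrt2\tau)^{D-k}e^{k/4-k\tau^2/2}$. Since $Ne^{-\tau^2/2}\le\sqrt{2\pi}\,\tau K$,
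$$\mathbb E\,\mathsf N\le4(\sqrt2\tau)^D\sum_{k=0}^D\frac{(10K)^k}{k!}\le4(\sqrt2\tau)^D\Big(\frac{10eK}{D}\Big)^D\le(160\Lambda)^D .$$

A cap $\{\|u-x\|\le r\}$ has measure at most $(2r)^D$. Hence $\mathbb P(\|U-x\|\le r)\le(2r)^D\,\mathbb E[1/\sigma(\mathcal C)]$, and (A.1) gives the first claim.

*Step 2: excluding a fixed direction.* Fix $u$ at distance $r$ and angle $\theta$ from $x$. Then $\langle u,w_n\rangle=Z_n\cos\theta+G\sin\theta$, with $G$ an independent standard normal. For $t\ge0$,
$$\mathbb P(Z_n>t\ge\langle u,w_n\rangle)\ge\Phi(-1)\,\mathbb P(t<Z_n\le t+r/2). \tag{A.3}$$
To see this, take $G\le-1$. If $\theta\le\pi/2$, use $\sin\theta\ge r/2$. If $\theta>\pi/2$, use $\cos\theta<0$.

Setting $t=\tau$ and using independence across units gives
$$\mathbb P(u\in\mathcal C)\le\exp\{-cK\min(1,\tau r)\}.$$

*Step 3: the upper tail.* Let $A=\{u:\|u-x\|>t/\Lambda\}$. Since $\sigma_{\mathcal C}(A)\le\sigma_{\mathcal C}(A)^{1/2}$, the Cauchy–Schwarz inequality gives
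$$\mathbb P(U\in A)^2\le\mathbb E\,\mathsf N\cdot\mathbb E\,\sigma(\mathcal C\cap A).$$
Split $A$ into the shells $it/\Lambda<\|u-x\|\le(i+1)t/\Lambda$ for $i\ge1$. Shell $i$ has measure at most $(4it/\Lambda)^D$. Because $K\tau=D\Lambda$,
$$\mathbb P(U\in A)^2\le(160\Lambda)^De^{-cK}+\sum_{i\ge1}\big(640\,it\,e^{-cit}\big)^D .$$
The condition on $K$ makes the first term at most $\Lambda^{-4}$. The sum is at most $2e^{-ct/2}$ once $t$ exceeds a constant. Integrating this tail bound, and using $\|U-x\|\le2$, proves the second claim. **[QED]**

The lemma also applies to the cell of any set of at least $N/2$ null units, since this reduces $K$ and $\Lambda$ by at most a factor of two.

### A.3 Proportional Panels

Let $\nu=\mathcal N(0,I_d/d)$. We use two published results.

**Gaussian concentration on convex sets.** Suppose $\xi$ has law $\nu$ conditioned on a convex set, with mean $m$. For each unit vector $e$,
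$$\operatorname{Var}\langle\xi,e\rangle\le1/d,\qquad \mathbb P(|\langle\xi-m,e\rangle|>t)\le2e^{-dt^2/2}. \tag{A.4}$$
The variance bound is due to Brascamp and Lieb (1976). Applying it to exponential tilts gives the tail bound.

**Posterior overlap** (Barbier et al., 2019, Theorem 2, for a Gaussian prior and a discrete output). Let $\xi\sim\nu$ be independent of a standard Gaussian matrix $W$, and put $s'_n=\psi(\langle\xi,w_n\rangle)$. Let $\xi'$ be a fresh draw from the posterior of $\xi$ given $(W,s')$. If $N/d\to\kappa$ and $F_\kappa$ has the unique maximizer $q$, then $|\langle\xi,\xi'\rangle|\to q$ in probability.

Their potential equals $F_\kappa$ up to an additive constant, because
$$\inf_{r\ge0}\tfrac12\{r-\log(1+r)-rq\}=\tfrac12\{q+\log(1-q)\}.$$
The next lemma transfers their result to the sphere and adds the exponential concentration needed for small $p$-values.

**Lemma A.2.** *In the regime of Theorem 3, under $\mathbb P_0$, there is a reconstruction $m(W,s)$ with $\|m\|^2\to q$ and $\langle m,x\rangle\to q$ in probability. For each $\varepsilon>0$, with probability tending to one,*
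$$\sup_{\|e\|=1}\sigma_{\mathcal C}\{u:|\langle u-m,e\rangle|>\varepsilon\}\le e^{-d\varepsilon^2/3}. \tag{A.5}$$

**Proof:** Take $x$ uniform, as in Section A.1. Write $\xi=\varrho x\sim\nu$ with an independent radius $\varrho$. Put $\eta=d^{-1/4}$, so that $\mathbb P(|\varrho-1|\le\eta)\to1$. For $\eta\le1/2$ and any centered normal variable $G$, whatever its variance,
$$\mathbb P\big(\big||G|-\tau\big|\le\eta\tau\big)\le2\eta, \tag{A.6}$$
because $\sup_y y\Phi'(y)<1/4$.

*Step 1: concentration.* Let $Q(s)$ be the set of $y\in\mathbb R^d$ such that, for every $n$, $\langle y,w_n\rangle$ is within $\eta\tau$ of the interval $\psi^{-1}(s_n)$. This set is convex, and it contains $tu$ whenever $u\in\mathcal C$ and $|t-1|\le\eta$. Let $m$ be the mean of $\nu$ conditioned on $Q(s)$. This is a reconstruction.

A number $z$ lies in two of the three enlarged intervals if $||z|-\tau|\le\eta\tau$, and in one otherwise. Summing over patterns $s^0$ and using (A.6),
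$$\mathbb E\frac{\nu(Q(s))}{\sigma(\mathcal C)}\le\mathbb E\sum_{s^0}\nu(Q(s^0))\le(1+2\eta)^N .$$
So the ratio is at most $e^{3\eta N}=e^{o(d)}$ with probability tending to one.

Thicken the set in (A.5) radially by $\eta$ and apply (A.4). Its $\sigma_{\mathcal C}$-measure is at most
$$\frac{\nu(Q(s))}{\sigma(\mathcal C)\,\mathbb P(|\varrho-1|\le\eta)}\cdot2e^{-d(\varepsilon-\eta)^2/2}.$$
This proves (A.5).

*Step 2: the limit.* Given $(W,s')$, the law of $\xi$ is $\nu$ conditioned on a convex set. Let $m'$ be its mean. By (A.4), both $\langle\xi-m',m'\rangle$ and $\langle\xi,\xi'-m'\rangle$ have second moment at most $1/d$. The overlap theorem therefore gives $\|m'\|^2\to q$ and $\langle m',\xi\rangle\to q$.

It remains to show that $\|m-m'\|\to0$. If $|\varrho-1|\le\eta$ and $s_n\ne s'_n$, then $||\langle\xi,w_n\rangle|-\tau|\le\eta\tau$. By (A.6) and Markov's inequality, $s$ and $s'$ differ in at most $\sqrt\eta\,N$ places with probability tending to one. Any pattern has only $e^{o(d)}$ neighbors within that distance.

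Let $e$ be the unit direction of $m-m'$, which is a function of $(W,s,s')$. Given $(W,s)$, apply (A.5) and a union bound over the neighbors $s'$. This gives $\langle x-m,e\rangle\to0$. Given $(W,s')$, apply (A.4) and a union bound over the neighbors $s$. This gives $\langle\xi-m',e\rangle\to0$. Hence
$$\|m-m'\|=\langle m-x,e\rangle+\langle x-\xi,e\rangle+\langle\xi-m',e\rangle\to0 .\qquad\textbf{[QED]}$$

## Appendix B: Proofs of the Main Results

### B.1 Proof of Proposition 1

**Proof:** Under $H_j$, the data form an exponential family with statistic $(V,\ V^\top V+W^\top W)$. Its natural parameter ranges over an open set. So $(V,W^\top W)$ is complete and sufficient, including when $N>d$.

Write $a(\mathcal M)=\mathbb E[\varphi\mid\mathcal M]\le\alpha$. For each pattern $s^0$, the variable $(\varphi-a(\mathcal M))\mathbf 1\{s=s^0\}$ has mean zero throughout $H_j$. By completeness, its conditional mean given $(V,W^\top W)$ is zero. Thus
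$$\mathbb E_0[\varphi h]\le\alpha\,\mathbb E_0h$$
for every nonnegative function $h$ of $(V,W^\top W,s)$.

Choose
$$h=\exp\Big\{\sum_{n\notin B}\mu_n\langle\hat x,w_n\rangle-\tfrac12\|\mu\|^2\|\hat x\|^2\Big\}.$$
For fixed $(V,s)$, this is invariant under rotations of $W$, so it has the required form. It is the $\mathbb P_0$-density of a law $\mathbb Q$. Under $\mathbb Q$, the pair $(V,W_B)$ has its usual law, and the remaining columns are conditionally independent $\mathcal N(\mu_n\hat x,I)$. Hence $\mathbb E_{\mathbb Q}\varphi\le\alpha$.

Given $(V,W_B)$, the laws $\mathbb Q$ and $\mathbb P_\mu$ are Gaussian with identity covariance, and their means are $\|\mu\|\,\|\hat x-x\|$ apart. Let $a'$ be the conditional rejection probability under $\mathbb Q$. On $\{\|\hat x-x\|\le\ell\}$, the Neyman–Pearson lemma bounds the conditional power by $\Phi(\Phi^{-1}(a')+\ell\|\mu\|)$. This function of $a'$ is increasing and concave, and $\mathbb Ea'\le\alpha$. Jensen's inequality completes the proof. **[QED]**

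### B.2 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1:** Let $\hat x$ be the barycenter of the cell of the units in $B$. Lemma A.1 and Jensen's inequality give $\mathbb E\|\hat x-x\|^2\le C/\Lambda^2$. Apply Markov's inequality and Proposition 1 with $\ell=\sqrt{C/\delta}/\Lambda$. **[QED]**

**Proof of Corollary 1:** We use the interval description of LASSO selection, as in Liu, Markovic and Tibshirani (2018). Let $e_n$ be the residual of unit $n$'s LASSO fitted without covariate $j$. By convexity, $s_n=\pm1$ exactly when $\pm X_j^\top e_n>T\lambda/\omega_j$. Moreover,
$$X_j^\top e_n=\|X_j^\perp\|Z_n+\pi^\top X_{-j}^\top e_n .$$
The last term is a function of $V$, and the optimality conditions give $|X_i^\top e_n|\le T\lambda/\omega_i$. Given $V$, the sign $s_n$ therefore records the position of $Z_n$ relative to two distinct thresholds in $[-\bar\tau,\bar\tau]$.

Condition on $V$ and define cells with these thresholds. Bounding the probabilities in (A.2) by one gives $\mathsf N\le(22N/D)^D$. Inequality (A.3), with symmetry for negative thresholds, gives
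$$\mathbb P(u\in\mathcal C\mid V)\le e^{-c(\bar\tau)N\|u-x\|}.$$
Step 3 of Lemma A.1 now applies with $(\tau,K)$ replaced by $(1,N)$. Conclude as for Theorem 1. **[QED]**

### B.3 Proof of Theorem 2

**Proof:** The function $u\mapsto\max_n|\langle u,w_n\rangle|$ has level sets of $\sigma$-measure zero. By Section A.1, $p$ is therefore uniform given $s$ under $H_j$, for every $\Sigma$. The rest of $\mathcal M$ depends only on $V$, which is independent of $W$. This proves exactness.

For the power, we may take the nonzero entry to be $\mu_1>0$. Let $\mathcal C'$ be the cell of units $2,\dots,N$. On $\{Z_1>\tau\}$,
$$p\le(A_1+A_2)/A_0, \tag{B.1}$$
where
$$A_0=\sigma_{\mathcal C'}\{\langle u,w_1\rangle>\tau\},\quad A_1=\sigma_{\mathcal C'}\{\langle u,w_1\rangle\ge Z_1\},\quad A_2=\sum_{n\ge2}\sigma_{\mathcal C'}\{|\langle u,w_n\rangle|\ge Z_1\}.$$
The column $w_1$ is independent of the other units, so (A.1) gives
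$$\mathbb E[A_2\mid Z_1]\le2N\bar\Phi(Z_1). \tag{B.2}$$

Since $K\ge1$, we have $\tau\le\sqrt{2\log N}$. For large $C_\delta$, it follows that $Z_1\ge\mu_1/2\ge4\tau$ with probability at least $1-\delta/3$. Condition on such a value $Z_1=z$.

For $u$ at angle $\theta$ from $x$, we have $\langle u,w_1\rangle\sim\mathcal N(z\cos\theta,\sin^2\theta)$. This exceeds $z$ with probability $\bar\Phi(z\tan(\theta/2))\le\bar\Phi(z\|u-x\|/2)$. Also, $\cos\theta\ge1/2$ when $\|u-x\|\le1$. Lemma A.1 gives, for every $r>0$,
$$\mathbb E[A_1\mid Z_1=z]\le(320\Lambda r)^D+\bar\Phi(zr/2),$$
$$\mathbb E[1-A_0\mid Z_1=z]\le C/\Lambda^2+\bar\Phi(z/2-\tau).$$

Choose $r$ with $320\Lambda r=\delta e^{-1/\delta}/12$. Then $(320\Lambda r)^D\le\delta\alpha/12$. For large $C_\delta$, the conditional mean of $A_1+A_2$ is at most $\delta\alpha/6$, and that of $1-A_0$ is at most $\delta/6$. By Markov's inequality, $A_1+A_2\le\alpha/2$ and $A_0\ge1/2$ except with probability $2\delta/3$. On that event, (B.1) gives $p\le\alpha$. **[QED]**

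### B.4 Proof of Theorem 3

**Proof:** The relative entropy of a law with respect to $\mathcal N(0,1)$ is at least half its squared mean. Applied to $G$ given the output, this yields $I(t)\ge t\,\Phi'(\tau)^2/\bar\Phi(\tau)$. Hence $F_\kappa(t)>F_\kappa(0)$ for small $t>0$. Since $I\le\log3$, we also have $F_\kappa(t)\to-\infty$ as $t\to1$. So $0<q<1$.

Put $v=1-q$ and $\bar\mu=\sqrt{2b\log N}$. Let $m$ be the reconstruction of Lemma A.2, built from the $N-1$ null units. Then $\|m-x\|^2\to v$ in probability.

*(a)* Suppose first that $bv<a$. Choose $\ell$ with $v<\ell^2<a/b$. Since $z_\alpha\sim\sqrt{2a\log N}$, Proposition 1 shows that the power tends to zero, uniformly in the location.

Suppose next that $b<1+a$. Let $L=N^{-1}\sum_ne^{\bar\mu Z_n-\bar\mu^2/2}$. For any $t$, the average power is at most $\alpha N^t+\mathbb P_\mu(L>N^t)$. The nonnull unit contributes $N^{b-1+o_P(1)}$ to $L$, and the other terms have total mean at most one. Any $t$ with $\max(0,b-1)<t<a$ makes the bound tend to zero.

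*(b)* Let the nonzero entry be the first, and use (B.1). Since $Z_1=\bar\mu+O_P(1)$ and $b>1+a$, (B.2) gives $A_2=o_P(\alpha)$.

Write $w_1=\bar\mu x+g$, where $g$ is standard normal and independent of the other units. Fix a small $\varepsilon>0$ and define
$$\mathcal G=\{u\in\mathcal C':\ |\langle u-m,x\rangle|\le\varepsilon,\ |\langle u-m,m\rangle|\le\varepsilon\}.$$
By Lemma A.2, with probability tending to one, $\sigma_{\mathcal C'}(\mathcal G)\ge1-2e^{-d\varepsilon^2/3}$, and every $u\in\mathcal G$ satisfies
$$\|u-m\|^2=1-\|m\|^2-2\langle u-m,m\rangle\le v+3\varepsilon .$$

Also with probability tending to one, $|Z_1-\bar\mu|+|\langle m,w_1\rangle-q\bar\mu|\le\varepsilon\bar\mu$. On this event, for $u\in\mathcal G$,
$$\langle u,w_1\rangle\ge Z_1\ \Longrightarrow\ \langle u-m,g\rangle\ge(v-2\varepsilon)\bar\mu,$$
$$\langle u,w_1\rangle\le\tau\ \Longrightarrow\ \langle u-m,g\rangle\le\tau-(q-2\varepsilon)\bar\mu .$$
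Integrate the events on the right over $g$ and over $u\in\mathcal G$, and apply Markov's inequality. This gives $A_0\to1$ in probability and
$$A_1=O_P\big(N^{-b(v-2\varepsilon)^2/(v+3\varepsilon)}+e^{-d\varepsilon^2/3}\big).$$
Since $bv>a$, this is $o_P(\alpha)$ for small $\varepsilon$. Hence $p=o_P(\alpha)$. **[QED]**

### B.5 Proof of Theorem 4

**Proof:** *(a)* Put $e_n=Y^{(n)}-X_{-j}\beta_{-j}^{(n)}\in\mathbb R^T$ and $\tilde x=X_j/\sqrt T$. Under $\mathbb P_\mu$, the $e_n$ are independent $\mathcal N(\mu_n\tilde x,I_T)$. Define
$$\hat x=\frac1{2|B|\Phi'(\tau)}\sum_{n\in B}s_ne_n .$$
For $n\in B$, we have $\mathbb E[s_ne_n]=2\Phi'(\tau)\tilde x$ and $\mathbb E\|s_ne_n\|^2=2\tau\Phi'(\tau)+2T\bar\Phi(\tau)$. Since $|B|\ge N/2$,
$$\mathbb E\|\hat x-\tilde x\|^2\le\frac{2(T+\tau^2)}{\tau^2K}.$$

Let $\mathbb Q$ leave the units in $B$ unchanged and, given them, draw the others independently as $e_n\sim\mathcal N(\mu_n\hat x,I_T)$. For a fixed pattern $s^0$ on $B$, define $\mathbb Q_{s^0}$ in the same way, with $s^0$ in place of $s_B$ in $\hat x$.

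Under $\mathbb Q_{s^0}$, each row of $(e_n)$ is a fixed invertible linear transform of an independent standard Gaussian row. So $\mathbb Q_{s^0}$ belongs to $H_j$. It agrees with $\mathbb Q$ on the event $\{s_B=s^0\}$, which is determined by $\mathcal M$. Validity gives
$$\mathbb E_{\mathbb Q}\varphi=\sum_{s^0}\mathbb E_{\mathbb Q_{s^0}}\big[\varphi\,\mathbf 1\{s_B=s^0\}\big]\le\alpha\sum_{s^0}\mathbb Q(s_B=s^0)=\alpha .$$
The relative entropy of $\mathbb P_\mu$ with respect to $\mathbb Q$ is $\frac12\|\mu\|^2\,\mathbb E\|\hat x-\tilde x\|^2$. Pinsker's inequality gives the claim.

*(b) Validity.* Work under $H_j$ with any $\Sigma$. As before, it suffices to condition on $s$. Let $A$ be the set of selected units and write $Z_A=R\zeta$. Put
$$\Theta=\zeta^\top\Sigma_{AA}^{-1}\zeta,\qquad g(z)=\mathbb P\big(|Z_n|\le\tau\text{ for all }n\notin A\mid Z_A=z\big).$$
The conditional mean of $Z_{A^c}$ is linear in $z$. By Anderson's (1955) inequality, the Gaussian measure of a symmetric convex set does not increase as the mean moves outward along a ray. So $g(R\zeta)$ is nonincreasing in $R$.

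Given $(s,\zeta)$, the density of $R$ on $(1,\infty)$ is proportional to $R^{k-1}e^{-\Theta R^2/2}g(R\zeta)$. The density of $t=R^2-1$ on $(0,\infty)$ is therefore proportional to
$$e^{-(\Theta-k)t/2}\cdot\Big[(1+t)^{k/2-1}e^{-kt/2}g\big(\sqrt{1+t}\,\zeta\big)\Big].$$
The bracket is nonincreasing. If $\Theta>k$, it follows that $(\Theta-k)t$ is stochastically at most $\chi^2_2$, and it exceeds $2\log(2/\alpha)$ with probability at most $\alpha/2$. If $\Theta\le k$, it cannot exceed that value.

The Cauchy–Schwarz inequality gives $\Theta\ge\zeta_{\hat n}^2/\Sigma_{\hat n\hat n}$. The components of $W$ orthogonal to $x$ are independent of $Z$, so $\mathbb P(\hat S^2<\Sigma_{\hat n\hat n}\mid Z)=\alpha/2$. Outside that event, the test statistic is at most $(\Theta-k)t$. The conditional size is therefore at most $\alpha$.

*Power.* We have $k=O_P(K)$, and $\hat S^2=O_P(1)$ uniformly in $D$. With probability tending to one, $|Z_{\hat n}|\ge\|\mu\|/2$. Also $R\le2$ with probability tending to one, because the number of null units with $\tau<|Z_n|\le2\tau$ is binomial with mean of order $K$. For $0<h\le1$, a union bound gives
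$$\mathbb P(R\le1+h)\le2N\tau h\,\Phi'(\tau)+o(1)\le2\tau^2Kh+o(1).$$
Hence $1/(R^2-1)=O_P(\tau^2K)$. Since $\|\mu\|^2/(\tau^2K)\to\infty$, the test statistic tends to infinity in probability. **[QED]**
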